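# The Price of Predictability: Occupancy Envelopes in Hindsight for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for adversarial linear mixture MDPs bracket the occupancy measure of each policy between an upper and a lower envelope. These envelopes are predictable: they are fixed before the policy is played. Their cumulative gap over $K$ episodes scales as $d\sqrt K$ in the feature dimension $d$. We ask how narrow they can be if they may be reported $L$ episodes late. For fixed state space and horizon, and $K$ at least polynomial in $d$, we prove that the minimax cumulative gap is
$$\widetilde\Theta\big(d^{3/4}\min\{d,\lceil K/L\rceil\}^{1/4}\sqrt K\big).$$
Lags below $K/d$ therefore gain nothing, and full hindsight gives $d^{3/4}\sqrt K$. The upper bound replaces the confidence ellipsoid by a backward pass through the data and needs no exploration assumption. The lower bound builds an adversary from a martingale of complex shifts of the posterior. We also show that simultaneous confidence intervals for the fitted values of an adaptive linear regression have minimax total squared width $\widetilde\Theta(d^{3/2})$.

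## 1 INTRODUCTION

When the transitions of a Markov decision process (MDP) are unknown, so is the probability that a policy visits a given state. Adversarial reinforcement learning handles this with *occupancy envelopes*, which are upper and lower confidence bounds on these probabilities [Jin et al., 2020, Luo et al., 2021]. Their cumulative gap controls the bias of importance-weighted loss estimates. It also measures how precisely the values of the played policies can be certified, for all loss functions at once.

Cheng et al. [2026] develop this tool for linear mixture MDPs. They rectangularize the vector least squares (VLS) ellipsoid of Li et al. [2024] and bound the cumulative gap by $\widetilde{\mathcal O}(dS^{3/2}\sqrt{HK})$, for $S$ states and horizon $H$. Their analysis requires confidence sets that are realizable, rectangular and predictable. They argue that rectangularity does not worsen the rate. We examine predictability: *how narrow can occupancy envelopes be if they may be reported late?*

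Two answers suggest themselves. One is that waiting is useless. Even the final ellipsoid gives a gap of order $d\sqrt K$, and its $\sqrt d$ radius is a real cost of adaptive sampling [Lattimore, 2023]. The other is that hindsight restores the fixed-design rate $\sqrt{dK}$, because only $K$ policies need to be covered.

Neither is correct. In hindsight the exponent of $d$ is $3/4$, and we determine the rate for every intermediate lag. Later episodes can be used to remove the bias that adaptivity creates in the direction of an earlier policy. This correction may fail for an individual policy, but under every sampling rule it works for most of the policies played.

## 2 RELATED WORK

**Adversarial MDPs.** The occupancy bounds of Li et al. [2024] and Cheng et al. [2026] are linear in $d$, as is the one behind the improved regret bound of Li and Tsuchiya [2026]. Kulkarni et al. [2026] introduce deliberate delays and estimate occupancies from future episodes, which improves tabular regret. We study the optimal width attainable with a given delay by envelopes that must be valid for arbitrary policy sequences. Dann et al. [2019] study policy certificates issued before each episode.

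**Inference from adaptive data.** Our backward pass is a version of W-decorrelation [Deshpande et al., 2018], whose authors also give its interpretation as reverse stochastic gradient descent. See Khamaru et al. [2021] for the related online debiasing method. Those works treat fixed functionals of the parameter, under conditions on the design. We stop the pass at each policy's own episode and bound the total remaining bias for every design. The closest lower bound is that of Lattimore [2023], which concerns a single functional in continuous time. Our lower bound needs polynomially many targets to be ambiguous on the same run, and to stay ambiguous while more data arrive.

Table 1: Cumulative envelope gap, with $R=\min\{d,\lceil K/L\rceil\}$. Lower-order terms are omitted.

| Reference | Lag | Cumulative gap |
|---|---|---|
| Cheng et al. [2026, Lemma 16] | $0$ | $\widetilde{\mathcal O}(d\,S^{3/2}\sqrt{HK})$ |
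| Theorem 1 | $K$ | $\widetilde{\mathcal O}(d^{3/4}S^{3/2}\sqrt{HK})$ |
| Theorem 1 | $L$ | $\widetilde{\mathcal O}(d^{3/4}R^{1/4}S^{3/2}\sqrt{HK})$ |
| Theorem 2 ($S=4$, $H=2$) | $L$ | $\Omega(d^{3/4}R^{1/4}\sqrt K)$ |

## 3 PROBLEM SETTING

**Layered linear mixture MDP.** The $S$ states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and the action set $\mathcal A$ is finite. Transitions satisfy
$$P_h^\star(\cdot\mid s,a)=\Phi_h(s,a)\theta_h^\star .$$
The known matrix $\Phi_h(s,a)$ has rows $\varphi_h(s'\mid s,a)^\top$, for $s'\in\mathcal S_{h+1}$, of norm at most one. The unknown $\theta_h^\star\in\mathbb R^d$ has norm at most $B$, where $B\ge1$. We write $q_h^\pi(s)$ and $q_h^\pi(s,a)$ for the occupancies of policy $\pi$ under $P^\star$.

**Sampling rules.** A sampling rule chooses the policy $\pi_k$ for episode $k\le K$ from the past and from private randomness. Any learner interacting with any loss adversary is such a rule, so losses play no further role. Let $\mathcal F_{k-1}$ contain everything determined before episode $k$ is rolled out, including $\pi_k$.

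**Envelopes with lag.** A procedure with lag $L\in\{0,\dots,K\}$ outputs numbers $\underline u_{k,h}(s,a)\le u_{k,h}(s,a)$. To compute them it may use $\pi_k$, independent randomness, and the policies and trajectories of episodes $1,\dots,\min\{K,k+L-1\}$. Lag $0$ is predictability, and lag $K$ is full hindsight.

The procedure is *$\delta$-valid* if, for every admissible $\theta^\star$ and every sampling rule, with probability at least $1-\delta$,
$$\underline u_{k,h}(s,a)\le q_h^{\pi_k}(s,a)\le u_{k,h}(s,a)\qquad\text{for all }k,\ h<H,\ s,\ a .$$
In particular, the rule may be tailored to $\theta^\star$, as it is when the loss adversary knows the MDP. The envelopes of Cheng et al. are valid in this sense. We measure
$$\mathrm{Gap}(K):=\sum_{k,h,s,a}\big(u_{k,h}(s,a)-\underline u_{k,h}(s,a)\big).$$

**Notation.** Let $R:=\min\{d,\lceil K/L\rceil\}$, with $R=d$ for $L=0$. The symbol $\widetilde{\mathcal O}$ hides logarithms of $d,S,K,B,1/\delta$, and no dependence on $|\mathcal A|$. We write $\|v\|_M^2=v^\top Mv$.

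## 4 ALGORITHM

Set $\delta_0=\min\{\delta,1/K\}$ and
$$\Gamma=2d\ln(e+SKB^2),\quad \iota=\ln\frac{4S^2K}{\delta_0},\quad \beta=1+\sqrt{2\iota+\Gamma},\quad \eta=\sqrt{dR},\quad \tau=\frac1{\eta^3\Gamma^2}.$$
We first describe the case $L\ge K/d$.

**Algorithm 1** Occupancy envelopes with lag $L$.

1. Split the episodes into $R$ consecutive batches of length at most $L$.
2. At the end of each batch, compute the VLS estimate (1) for each layer.
3. Run the backward pass (2) through the batch.
4. For each episode of the batch, form the intervals (4) and report the envelopes (5).

### 4.1 THE BACKWARD PASS

Fix a layer $h$ and suppress it from the notation. Let $\Phi_k=\Phi_h(s_{k,h},a_{k,h})$, and let $y_k$ be the one-hot vector of $s_{k,h+1}$. The VLS estimate is
$$\Lambda_k=B^{-2}I+\sum_{j\le k}\Phi_j^\top\Phi_j,\qquad \hat\theta_k=\Lambda_k^{-1}\sum_{j\le k}\Phi_j^\top y_j. \tag{1}$$
Define the leverage of a pair, and the indicator that it is small, by
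$$g_k(s,a)=\operatorname{tr}\big(\Lambda_{k-1}^{-1}\Phi(s,a)^\top\Phi(s,a)\big),\qquad \chi_k(s,a)=\mathbb 1\{g_k(s,a)\le\tau\}.$$
Write $g_k,\chi_k$ for their values at the visited pair, and let $\Sigma_k=\chi_k\Phi_k^\top\Phi_k$.

In a batch $\{k_0+1,\dots,k_1\}$, start from $\tilde\theta_{k_1}=\hat\theta_{k_1}$ and iterate backward:
$$\tilde\theta_{k-1}=\tilde\theta_k+\eta\chi_k\Lambda_{k-1}^{-1}\Phi_k^\top(y_k-\Phi_k\tilde\theta_k). \tag{2}$$
Episode $k$ uses its own iterate $\tilde\theta_k$. Let $F_k=I-\eta\Lambda_{k-1}^{-1}\Sigma_k$ and $M_k=F_{k+1}\cdots F_{k_1}$, with $M_{k_1}=I$. The confidence width in direction $x$ is
$$w_k(x)=\sqrt{\eta\iota}\,\|x\|_{\Lambda_{k-1}^{-1}}+\beta\,\|M_k^\top x\|_{\Lambda_{k_1}^{-1}}. \tag{3}$$
The ellipsoid radius $\beta$ is paid only on the residual $M_k^\top x$.

### 4.2 RECTANGULAR SETS AND ENVELOPES

We average over actions before forming intervals, which avoids a union bound over $\mathcal A$. Let
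$$x_k(s,s')=\sum_a\pi_k(a\mid s)\chi_k(s,a)\varphi(s'\mid s,a),\qquad \rho_k(s)=\sum_a\pi_k(a\mid s)(1-\chi_k(s,a)).$$
Under $\pi_k$, the probability of moving from $s$ to $s'$ equals $\langle x_k(s,s'),\theta^\star\rangle$ plus a number in $[0,\rho_k(s)]$. With $x=x_k(s,s')$, we assign it the interval
$$\big[\langle x,\tilde\theta_k\rangle-w_k(x),\ \ \langle x,\tilde\theta_k\rangle+w_k(x)+\rho_k(s)\big]. \tag{4}$$
Let $\mathcal Q_k$ be the set of layered Markov chains whose transition probabilities lie in these intervals. We report
$$u_{k,h}(s,a)=\pi_k(a\mid s)\max_{Q\in\mathcal Q_k}Q(s_h=s),\qquad \underline u_{k,h}(s,a)=\pi_k(a\mid s)\min_{Q\in\mathcal Q_k}Q(s_h=s). \tag{5}$$
If $\mathcal Q_k$ is empty, we report $\pi_k(a\mid s)$ and $0$.

When $L<K/d$, we skip the backward pass. We use (4) and (5) with $\tilde\theta_k=\hat\theta_{k-1}$ and $w_k(x)=\beta\|x\|_{\Lambda_{k-1}^{-1}}$.

**Computational aspects.** The backward pass costs $\mathcal O(Sd^2+Hd^3)$ per episode. The set $\mathcal Q_k$ is a product of boxes intersected with simplices, so the dynamic program of Jin et al. [2020] computes (5) in polynomial time.

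## 5 MAIN RESULTS

**Theorem 1 (Upper bound).** *For every lag $L$, the procedure of Section 4 is $\delta$-valid. For every $\theta^\star$ and every sampling rule,*
$$\mathbb E\,\mathrm{Gap}(K)\le\widetilde{\mathcal O}\big(d^{3/4}R^{1/4}S^{3/2}\sqrt{HK}+d^{9/2}R^{3/2}S^2\big).$$

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. For $d\ge C_0$ and $K\ge C_0d^6$, there is a feature map with $S=4$, $H=2$ and $B=\sqrt2$ such that, for every $L$, every $\frac14$-valid procedure with lag $L$ has*
$$\mathbb E\,\mathrm{Gap}(K)\ge c_0\,d^{3/4}R^{1/4}\sqrt K$$
*for some $\theta^\star$ and some fixed sequence of deterministic policies.*

For fixed $S$ and $H$ and for $K\ge d^{10}$, the bounds match up to logarithms at every lag. The same arguments apply to regression, where no lower-order term is needed.

**Theorem 3 (Fitted values under adaptive design).** *Let $y_k=\langle x_k,\theta^\star\rangle+\xi_k$ for $k\le K$, where $\|\theta^\star\|\le B$, the covariates $\|x_k\|\le1$ are chosen adaptively, and the noise is conditionally 1-sub-Gaussian.*

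*(i) From the full data one can compute intervals $I_k$ that contain all the values $\langle x_k,\theta^\star\rangle$ with probability $1-\delta$ and always satisfy $\sum_k|I_k|^2\le\widetilde{\mathcal O}(d^{3/2})$.*

*(ii) Let $d\ge C_0$, $K\ge d^{3/2}$ and $B\ge3d$, and let the noise be standard Gaussian. Any intervals with coverage $3/4$ under all adaptive designs have $\mathbb E\sum_k|I_k|^2\ge c_0d^{3/2}$ for some $\theta^\star$ and some fixed design.*

For comparison, the ellipsoid gives total squared width $\widetilde{\mathcal O}(d^2)$. Intervals that need only be valid for fixed designs achieve $\widetilde{\mathcal O}(d)$.

**Remark 1 (Comparison to prior work).** Theorem 1 reduces the leading term of the known bound by a factor $(d/R)^{1/4}$. At $L=0$, Theorem 2 gives the rate one would expect from linear bandit lower bounds [Dani et al., 2008]. Its new content is that this rate persists up to lag $K/d$ and then falls only as $L^{-1/4}$. The hard run is nonadaptive: a valid procedure is wide on it because it cannot rule out an adaptive explanation of the same data.

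**Remark 2 (Scope).** The results concern inference, and we claim no new regret bound. The lower bound uses up to $(3K)^d$ actions, so the minimax rate is over feature maps with unrestricted finite action sets. We do not claim that the dependence on $S$ and $H$ is optimal.

**Analysis outline.** Complete proofs are in Appendix A.

*Step 1 (noise).* Read forward from episode $k$, the weights that (2) puts on later observations are predictable. Their noise costs $\sqrt\eta$ instead of $\sqrt d$, and contributes $\widetilde{\mathcal O}(\eta d)$ to the total squared width.

*Step 2 (residual).* Read backward, (2) dissipates error at rate $\eta$ in the directions that were played. The squared residuals in a batch therefore sum to $\mathcal O(d/\eta)$. The total squared width is $\widetilde{\mathcal O}(\eta d+Rd^2/\eta)$, which is minimized at $\eta=\sqrt{dR}$.

*Step 3 (lower bound).* We let the covariates follow random walks, and shift the posterior in a direction that only one measurement sees. To stay invisible, the shift must move with the walks. For an isotropic complex shift, the mean-value property makes the shifted densities exactly consistent from step to step. Averaging over the imaginary part makes them almost nonnegative, so they define a genuine sampling rule.

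## 6 CONCLUSION

Predictability costs occupancy envelopes a factor $d^{1/4}$, and the cost can be recovered only by lags longer than $K/d$. In regression, a second factor $d^{1/4}$ separates hindsight from fixed designs and remains however long one waits. The optimal rate for polynomially many actions is open, as is the optimal joint dependence on $S$ and $H$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. P. Calderón. On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 1980.

Y. Cheng, C. Zhao, and S. Li. Policy optimization for adversarial linear mixture MDPs with unknown transitions and bandit feedback. *UAI*, 2026.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

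K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018. Extended version: arXiv:1712.06695.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

L.-F. Li, P. Zhao, and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. *AISTATS*, 2024.

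M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Second edition, 1944.

## A PROOFS AND TECHNICAL DETAILS

In Sections A.1–A.3 we fix a layer and write $\xi_k=y_k-\Phi_k\theta^\star$. For any vector $a$ determined before that transition, Hoeffding's lemma gives, conditionally on the past,
$$\mathbb E\,e^{\langle a,\xi_k\rangle}\le e^{(\max_i a_i-\min_i a_i)^2/8}\le e^{\|a\|^2/4}. \tag{6}$$

### A.1 STANDARD VLS FACTS

**Lemma 1.** *We always have $\sum_k\min\{1,g_k\}\le\Gamma$. With probability at least $1-e^{-\iota}$, $\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le\beta$ for all $k$.*

*Proof.* Since $\det\Lambda_k\ge(1+g_k)\det\Lambda_{k-1}$ and $\min\{1,g\}\le2\ln(1+g)$, the sum is at most $2\ln\det(B^2\Lambda_K)\le\Gamma$.

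The second claim is the method of mixtures of Abbasi-Yadkori et al. [2011]. Let $Z_k=\sum_{j\le k}\Phi_j^\top\xi_j$. By (6), $\exp(\langle v,Z_k\rangle-\frac12\sum_{j\le k}\|\Phi_jv\|^2)$ is a supermartingale for each $v$. Integrate over $v\sim\mathcal N(0,B^2I)$ and apply Ville's inequality. With probability $1-e^{-\iota}$, this gives $\|Z_k\|^2_{\Lambda_k^{-1}}\le2\iota+\ln\det(B^2\Lambda_k)$ for all $k$. Finally, $\hat\theta_k-\theta^\star=\Lambda_k^{-1}(Z_k-B^{-2}\theta^\star)$ and $\|B^{-2}\theta^\star\|_{\Lambda_k^{-1}}\le1$. □

Because $\tau\le1$, Lemma 1 implies
$$\sum_k\chi_kg_k\le\Gamma,\qquad \sum_k(1-\chi_k)\le\Gamma/\tau. \tag{7}$$

### A.2 VALIDITY OF THE BACKWARD PASS

The next lemma is the usual energy inequality for a least-mean-squares step.

**Lemma 2 (Dissipation).** *If $\eta\tau\le1$, then for all $v,z\in\mathbb R^d$,*
$$\|F_kv\|^2_{\Lambda_{k-1}}\le\|v\|^2_{\Lambda_{k-1}}-\eta\|v\|^2_{\Sigma_k},\qquad \|F_k^\top z\|^2_{\Lambda_{k-1}^{-1}}\le\|z\|^2_{\Lambda_{k-1}^{-1}}-\eta\|\Lambda_{k-1}^{-1}z\|^2_{\Sigma_k}.$$

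*Proof.* For the first inequality, expand the square and use $\Sigma_k\Lambda_{k-1}^{-1}\Sigma_k\preceq\chi_kg_k\Sigma_k\preceq\Sigma_k/\eta$. For the second, take $v=\Lambda_{k-1}^{-1}z$ and use $F_k\Lambda_{k-1}^{-1}=\Lambda_{k-1}^{-1}F_k^\top$. □

**Lemma 3 (Coverage).** *Fix $k$ and an $\mathcal F_{k-1}$-measurable vector $x$. On the event of Lemma 1, outside a further event of probability $2e^{-\iota}$, we have $|\langle x,\tilde\theta_k-\theta^\star\rangle|\le w_k(x)$.*

*Proof.* Set $z_{k+1}=x$. For $k<j\le k_1$, let $z_{j+1}=F_j^\top z_j$ and $a_j=\eta\chi_j\Phi_j\Lambda_{j-1}^{-1}z_j$. By (2),
$$\tilde\theta_{j-1}-\theta^\star=F_j(\tilde\theta_j-\theta^\star)+\eta\chi_j\Lambda_{j-1}^{-1}\Phi_j^\top\xi_j .$$
Unrolling this recursion gives
$$\langle x,\tilde\theta_k-\theta^\star\rangle=\langle M_k^\top x,\hat\theta_{k_1}-\theta^\star\rangle+\sum_{j=k+1}^{k_1}\langle a_j,\xi_j\rangle .$$
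The first term is at most $\beta\|M_k^\top x\|_{\Lambda_{k_1}^{-1}}$ in absolute value.

Each $a_j$ is determined before $\xi_j$. Lemma 2 and $\Lambda_j\succeq\Lambda_{j-1}$ give
$$\|z_{j+1}\|^2_{\Lambda_j^{-1}}\le\|z_j\|^2_{\Lambda_{j-1}^{-1}}-\|a_j\|^2/\eta .$$
Hence $\sum_j\|a_j\|^2\le V:=\eta\|x\|^2_{\Lambda_{k-1}^{-1}}$, and $V$ is $\mathcal F_{k-1}$-measurable. By (6) and a Chernoff bound, the sum exceeds $\sqrt{\iota V}$ in absolute value with probability at most $2e^{-\iota}$. □

### A.3 BOUNDING THE RESIDUALS

Let $\bar\Sigma_k=\mathbb E[\Sigma_k\mid\mathcal F_{k-1}]$. Since $M_k$ depends on the future, passing from $\Sigma_k$ to $\bar\Sigma_k$ requires a separate argument.

**Lemma 4.** *For every batch:*

*(i) if $\eta\tau\le1$, then $\sum_{k=k_0+1}^{k_1}\operatorname{tr}(\Lambda_{k_1}^{-1}M_k^\top\Sigma_kM_k)\le d/\eta$;*

*(ii) if $\tau=\eta^{-3}\Gamma^{-2}$, then $\mathbb E\sum_{k=k_0+1}^{k_1}\operatorname{tr}(\Lambda_{k_1}^{-1}M_k^\top\bar\Sigma_kM_k)\le9d/\eta$.*

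*Proof.* Let $v$ be a column of $\Lambda_{k_1}^{-1/2}$ and put $v_k=M_kv$, so that $v_{k-1}=F_kv_k$. By Lemma 2,
$$\|v_{k-1}\|^2_{\Lambda_{k-1}}\le\|v_k\|^2_{\Lambda_k}-\eta\|v_k\|^2_{\Sigma_k}.$$
Therefore, with sums taken over the batch,
$$\|v_k\|_{\Lambda_k}\le1,\qquad \sum_k\|v_k\|^2_{\Sigma_k}\le1/\eta. \tag{8}$$
Summing over the $d$ columns proves (i).

For (ii), we first bound the length of the path $(v_k)$. By (7), (8) and Cauchy–Schwarz,
$$\sum_k\|v_{k-1}-v_k\|_{\Lambda_{k-1}}\le\eta\sum_k\sqrt{\chi_kg_k}\,\|v_k\|_{\Sigma_k}\le\sqrt{\eta\Gamma}.$$
Let $D_k=\sum_{j=1}^k(\bar\Sigma_j-\Sigma_j)$, let $\epsilon_k=\|\Lambda_k^{-1/2}D_k\Lambda_k^{-1/2}\|_F$, and let $\epsilon=\max_{k\le K}\epsilon_k$. Summation by parts gives
$$\sum_kv_k^\top(\bar\Sigma_k-\Sigma_k)v_k=\big[v_k^\top D_kv_k\big]_{k_0}^{k_1}+\sum_k(v_{k-1}-v_k)^\top D_{k-1}(v_{k-1}+v_k).$$
The right side is at most $2\epsilon+2\epsilon\sqrt{\eta\Gamma}\le4\epsilon\sqrt{\eta\Gamma}$.

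It remains to bound $\epsilon$. Replacing $\Lambda_k$ by $\Lambda_{k-1}$ can only increase $\epsilon_k^2=\operatorname{tr}(\Lambda_k^{-1}D_k\Lambda_k^{-1}D_k)$. Since $D_k$ is a martingale,
$$\mathbb E[\epsilon_k^2\mid\mathcal F_{k-1}]\le\epsilon_{k-1}^2+\mathbb E[\chi_kg_k^2\mid\mathcal F_{k-1}].$$
By (7), $\sum_j\chi_jg_j^2\le\tau\Gamma$. Thus $\epsilon_k^2+\tau\Gamma-\sum_{j\le k}\chi_jg_j^2$ is a supermartingale that dominates $\epsilon_k^2$. Ville's inequality gives $\mathbb P(\epsilon\ge t)\le\tau\Gamma/t^2$, so $\mathbb E\epsilon\le2\sqrt{\tau\Gamma}$. Consequently
$$\mathbb E\sum_k\|v_k\|^2_{\bar\Sigma_k}\le1/\eta+8\Gamma\sqrt{\eta\tau}=9/\eta .$$
Summing over the columns proves (ii). □

### A.4 PROOF OF THEOREM 1

Apply Lemma 1 in each layer and Lemma 3 to each of the at most $KS^2$ vectors $x_k(s,s')$. When $L<K/d$, Lemma 1 alone suffices. With probability at least $1-\delta_0$, every $\mathcal Q_k$ contains the true chain of $\pi_k$, which proves validity. Since $\mathrm{Gap}(K)\le SK$, the failure event contributes at most $S$ to the expected gap.

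For layer $h$, let
$$W_h=\sum_k\sum_{s\in\mathcal S_h}q_h^{\pi_k}(s)\sum_{s'}w_k(x_k(s,s'))^2 .$$
Jensen's inequality gives $\sum_{s,s'}q_h^{\pi_k}(s)\,x_k(s,s')x_k(s,s')^\top\preceq\bar\Sigma_k$. Also, $\mathbb E\sum_k\operatorname{tr}(\Lambda_{k-1}^{-1}\bar\Sigma_k)\le\Gamma$ by (7). For $L\ge K/d$, Lemma 4(ii) therefore yields
$$\mathbb EW_h\le2\eta\iota\Gamma+18\beta^2Rd/\eta=\widetilde{\mathcal O}(d^{3/2}R^{1/2}).$$
For $L<K/d$ we have $\mathbb EW_h\le\beta^2\Gamma$, which has the same order because $R=d$.

On the good event, row $s$ of any $Q\in\mathcal Q_k$ is within $\ell_1$ distance
$$r_k(s)=\sum_{s'}\big(2w_k(x_k(s,s'))+\rho_k(s)\big)$$
of the true row. We now argue as in Cheng et al. [2026, Lemma 14]. Stochastic matrices contract $\ell_1$, so each state probability under $Q$ is within $\sum_{h,s}q_h^{\pi_k}(s)r_k(s)$ of its true value. Summing over states and episodes and applying Cauchy–Schwarz,
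$$\mathrm{Gap}(K)\le2S\sum_h\Big(2\sqrt{|\mathcal S_{h+1}|KW_h}+|\mathcal S_{h+1}|\sum_{k,s}q_h^{\pi_k}(s)\rho_k(s)\Big).$$
By (7), the last inner sum has expectation at most $\Gamma/\tau=\eta^3\Gamma^3$. Hence
$$\mathbb E\,\mathrm{Gap}(K)\le4S\sqrt{SHK\max_h\mathbb EW_h}+2S^2\eta^3\Gamma^3+S. \qquad\square$$

### A.5 COMPLEX SHIFTS OF A GAUSSIAN

Let $\gamma_p$ be the standard Gaussian density on $\mathbb R^p$, extended to an entire function. Pairings of complex vectors are bilinear.

**Lemma 5 (Near positivity).** *Let $p\ge8$, let $0\le r\le\sqrt p/8$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^p$. Then $\psi(w)=\mathbb E\,\gamma_p(w-\mathrm ir\omega)$ is real, and its negative part has integral at most $e^{-p}$.*

*Proof.* We have $\psi(w)=\gamma_p(w)e^{r^2/2}\,\mathbb E\cos(r\langle w,\omega\rangle)$. The expectation is a positive multiple of $(r\|w\|)^{-\nu}\mathsf J_\nu(r\|w\|)$, where $\mathsf J_\nu$ is the Bessel function of order $\nu=p/2-1$. The first positive zero of $\mathsf J_\nu$ exceeds $\nu$ [Watson, 1944, §15.3].

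If $\|w\|\le3\sqrt p$, then $r\|w\|\le3p/8\le\nu$, so $\psi(w)>0$. The remaining region has Gaussian measure at most $e^{-2p}$, and $|\psi|\le e^{p/128}\gamma_p$. □

### A.6 A SHIFT THAT LATER DATA CANNOT DETECT

**A Gaussian game.** Draw $\theta\sim\mathcal N(0,I_{2m})$. At step $t$, a rule chooses $x_t$ with $\|x_t\|\le3\sqrt m$, using $\theta$, the past and private randomness. It then observes $y_t\sim\mathcal N(\mu_t,1)$, where $\mu_t=\langle x_t,\theta\rangle$.

**The base rule.** Fix an integer $1\le N\le m$ and set
$$J=2\lfloor\sqrt{m/N}\rfloor,\qquad T=mJN .$$
Then $NJ^2\le4m$ and $m^{3/2}N^{1/2}\le T\le2m^{3/2}N^{1/2}$. The $T$ steps form $N$ *windows*, each consisting of $J$ *rounds* of $m$ steps.

A matrix $U\in\mathbb R^{m\times m}$ is reset to zero at the start of each window. Step $t$ comes with an independent uniform unit vector $v_t\in\mathbb R^m$. Suppose it is the $j$-th step of its round.

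- If $\|U\|_{\rm op}\le300\sqrt J$, the step is *live*. Add $v_t^\top$ to row $j$ of $U$, and then play $x_t=(e_j,U^\top e_j)$.
- Otherwise, leave $U$ unchanged and play $x_t=0$.

This rule ignores $\theta$ and the observations, and $\|x_t\|\le1+J\le3\sqrt m$. Write $U_t$ for the matrix after step $t$, and $\mathbb P_0$ for the resulting law.

Each step is live with probability at least $0.99$. To see this, consider the matrix martingale obtained by never stopping the additions within a window. A standard Gaussian $m\times m$ matrix has expected operator norm at most $2\sqrt m$ [Davidson and Szarek, 2001]. A standard Gaussian vector is a uniform unit vector times an independent length of mean at least $\sqrt{m/2}$. By Jensen's inequality, the final matrix has expected norm at most $2\sqrt{Jm}/\sqrt{m/2}\le3\sqrt J$. Doob's maximal inequality gives the claim.

**Lemma 6 (Hidden shift).** *Let $c=10^{-5}$ and let $m$ exceed an absolute constant. Fix a step $t^*$, and let $t'$ be the last step of its window. Let $I$ be an interval computed from $(x_t,y_t)_{t\le t'}$ and independent randomness. If $\mathbb P(\mu_{t^*}\in I)\ge0.7$ under every rule, then $\mathbb P_0(|I|\ge c/2)\ge1/3$.*

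*Proof.* **Step 1: define the shift.** At step $t^*$, draw in advance the vectors $v^{(l)}=v_{t^*+lm}$ for $l=0,\dots,J$. These include all remaining increments of the current row. Those with index beyond $t'$ are dummies.

Let $\Delta$ be the unit vector in their span satisfying
$$\langle v^{(0)}+v^{(1)},\Delta\rangle=0,\qquad \langle v^{(l)},\Delta\rangle=0\ \ (l\ge2),\qquad \langle v^{(0)},\Delta\rangle>0 .$$
Let $\omega$ be a uniform unit vector in the orthogonal complement $E$ of their span. This complement has dimension $p=m-J-1\ge m/2$. By rotation invariance, $(\Delta,\omega)$ is a uniform orthonormal pair. Put
$$\zeta=c(\Delta+\mathrm i\omega).$$
This vector is isotropic, meaning $\langle\zeta,\zeta\rangle=0$. Such vectors also underlie the harmonic exponentials of Calderón [1980].

Let $b=c\langle v^{(0)},\Delta\rangle$ if $t^*$ is live, and $b=0$ otherwise. The number $\langle v^{(0)},\Delta\rangle$ is the distance from $(v^{(0)}-v^{(1)})/2$ to the span of $v^{(0)}+v^{(1)},v^{(2)},\dots,v^{(J)}$. The vector $(v^{(0)}-v^{(1)})/2$ is orthogonal to $v^{(0)}+v^{(1)}$, and its squared norm tends to $1/2$ in probability as $m\to\infty$. The other vectors remove an expected fraction $(J-1)/(m-1)\to0$ of that squared norm. Hence
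$$\mathbb P_0(b\ge c/2)\ge0.98. \tag{9}$$

For $t^*\le t\le t'$, let $\tilde U_t$ be $U_t$ without the contributions of $v^{(0)}$ and $v^{(1)}$. Define
$$\Xi_tv=(-\tilde U_tv,\ v),\qquad z_t=\Xi_t\zeta,$$
and let $z_t=0$ for $t<t^*$. For a live step $s$ in row $j$, we have $\langle x_s,z_t\rangle=e_j^\top(U_s-\tilde U_t)\zeta$. The choice of $\Delta$ and $\omega$ then gives
$$\langle x_{t^*},z_t\rangle=b\quad(t\ge t^*),\qquad \langle x_t,z_t\rangle=0\quad(t\ne t^*). \tag{10}$$

**Step 2: construct consistent signed laws.** Let $\mathbf v_t$ list the unit vectors drawn up to step $t$, excluding $\omega$. Given $\mathbf v_t$, the base density of $(\theta,y_{\le t})$ is
$$p_t(\theta,y)=\gamma_{2m}(\theta)\prod_{s\le t}\gamma_1(y_s-\langle x_s,\theta\rangle),$$
which is entire in $\theta$. Let $\tilde y$ be $y$ with $b$ subtracted from coordinate $t^*$, when that coordinate is present. Define
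$$f'_t=\mathbb E_\omega\,p_{t-1}(\theta-z_t,\tilde y),\qquad f_t=\mathbb E_\omega\,p_t(\theta-z_t,\tilde y),\qquad f_0=\gamma_{2m}.$$
These functions are integrable because $z_t$ is bounded, and real because $\omega$ is symmetric. We regard them as signed densities with respect to Lebesgue measure times the base law of $\mathbf v_t$. They have two properties.

(a) $f_t=f'_t\cdot\gamma_1(y_t-\langle x_t,\theta\rangle)$. This follows from (10).

(b) Averaging $f'_t$ over the vectors drawn at step $t$ gives $f_{t-1}$.

To prove (b), we use the mean-value property. If $F$ is entire and $Z$ is a bounded random vector whose law is invariant under every multiplication by $e^{\mathrm i\alpha}$, then $\mathbb EF(w-Z)=F(w)$.

For $t<t^*$ there is nothing to prove. At $t=t^*$, the map $\Xi_t$ is determined by $\mathbf v_{t-1}$, and $\zeta$ has the required invariance. For $t>t^*$, condition on $\mathbf v_{t-1}$ and $\omega$. The increment $z_t-z_{t-1}$ is zero if the step is not live or its vector was drawn in advance. Otherwise it equals $-\langle v_t,\zeta\rangle(e_j,0)$. This has the required invariance because $v_t$ is uniform and $\Delta,\omega$ are orthonormal.

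**Step 3: the negative part of $f'_t$ has mass at most $\varepsilon:=e^{-m/2}$.** Let $t\ge t^*$ and fix $(\mathbf v_t,y_{<t})$. Factor $p_{t-1}(\theta,\tilde y)$ into the marginal density of $\tilde y$ and a posterior $\mathcal N(\bar\theta,G^{-1})$, where $G=I+\sum_{s<t}x_sx_s^\top$. After division by that marginal, $f'_t$ has Fourier transform in $\theta$
$$\xi\ \mapsto\ \exp\big(\mathrm i\langle\xi,\bar\theta\rangle-\tfrac12\xi^\top G^{-1}\xi\big)\ \mathbb E_\omega e^{\mathrm i\langle\xi,z_t\rangle}. \tag{11}$$

All the matrices $U_s$ and $\tilde U_t$ have operator norm at most $303\sqrt J$. Each row changes at most once per round. So a round whose last step before $t$ is $s'$ contributes at most $\|(U_{s'}-\tilde U_t)v\|^2$ to $\sum_{s<t}\langle x_s,\Xi_tv\rangle^2$. There are at most $NJ$ rounds, and therefore
$$\Xi_t^\top G\,\Xi_t\preceq\big(1+303^2J+4\cdot303^2NJ^2\big)I\preceq\sigma^{-2}I,\qquad \sigma:=\frac1{1500\sqrt m}.$$
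It follows that $C=G^{-1}-\sigma^2\Xi_t\Pi_E\Xi_t^\top$ is positive semidefinite, where $\Pi_E$ is the projection onto $E$.

Let $\psi$ be the signed density of Lemma 5 on $E$, with $r=c/\sigma=0.015\sqrt m\le\sqrt p/8$. Its Fourier transform is $e^{-\|\xi\|^2/2}\mathbb Ee^{-r\langle\xi,\omega\rangle}$. Thus (11) is the transform of the image of $\psi$ under $\sigma\Xi_t$, convolved with the probability measure $\mathcal N(\bar\theta+c\,\Xi_t\Delta,\,C)$. Neither operation increases negative mass. Lemma 5, followed by integration over $(\mathbf v_t,y_{<t})$, proves the claim.

**Step 4: construct a genuine rule.** At step $t$, the new rule draws that step's vectors from their conditional law under the positive part $(f'_t)_+$, given $(\theta,\mathbf v_{t-1},y_{<t})$. Where this conditional law is undefined, it uses the base law. It then computes $x_t$ as the base rule does.

We show by induction that the joint density generated by this rule is within $2t\varepsilon$ of $f_t$ in $L^1$. By (b) and Step 3, the marginal of $(f'_t)_+$ is within $\varepsilon$ of $f_{t-1}$. Applying the same Markov kernel to two measures does not increase their distance. Replacing $(f'_t)_+$ by $f'_t$ costs another $\varepsilon$. By (a), the observation step again applies the same kernel to both measures.

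**Step 5: compare the two rules.** Formula (11) also holds for $f_{t'}$, with the posterior after step $t'$. Evaluate it at multiples of $x_{t^*}$ and use (10). It shows that, under $f_{t'}$, the triple $(\mathbf v_{t'},\tilde y,\mu_{t^*}-b)$ has exactly the base law of $(\mathbf v_{t'},y,\mu_{t^*})$. Coverage under the new rule therefore gives
$$\mathbb P_0\big(\mu_{t^*}+b\in I(x,\,y+be_{t^*})\big)\ge0.7-2T\varepsilon .$$
Under $\mathbb P_0$, given $\theta$ and $\mathbf v_{t'}$, the observations are independent Gaussians of variance one. Shifting one of them by $b\le c$ changes their law by at most $c$ in total variation. Hence
$$\mathbb P_0\big(\mu_{t^*}+b\in I(x,y)\big)\ge0.7-2T\varepsilon-c .$$
We also have $\mathbb P_0(\mu_{t^*}\in I(x,y))\ge0.7$. Together with (9), this gives
$$\mathbb P_0(|I|\ge c/2)\ge0.38-2T\varepsilon-c\ge1/3. \qquad\square$$

### A.7 PROOF OF THEOREM 2

**The instance.** Let $m=\lfloor(d-1)/2\rfloor$, padding the features with a zero coordinate if necessary. Let $\mathcal A$ be a $1/K$-net of the unit ball of $\mathbb R^{2m}$ that contains $0$. Take $\mathcal S_1=\{+,-\}$ and one terminal state. Set
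$$\varphi_0(\pm\mid s_0,a)=\tfrac12(1,\pm a),\qquad \theta_0^\star=(1,\vartheta),\qquad \|\vartheta\|\le1,$$
so that $P_0^\star(+\mid s_0,a)=\frac12(1+\langle a,\vartheta\rangle)$. In the last layer, the features and the parameter equal $e_1$. All policies below play action $0$ in that layer.

Take $N=\max\{1,\min\{m,\lfloor K/(4L)\rfloor\}\}$, with $N=m$ if $L=0$. Then $N\ge R/8$. Let $n=\lfloor K/T\rfloor$, so that $nT\ge K/2$.

**Step 1: turn Gaussian data into episodes.** Step $t$ of the Gaussian game produces $n$ episodes. They all play a point $a_t\in\mathcal A$ nearest to $x_t/(3\sqrt m)$. Draw $Y_{t,1},\dots,Y_{t,n}$ as standard Gaussians conditioned to have sum $\sqrt n\,y_t$, and use their signs as the next states. Given $\theta$, $x_t$ and the earlier steps, these variables are independent $\mathcal N(\mu_t/\sqrt n,1)$. The last $K-nT$ episodes play action $0$, so their outcomes are fair coins.

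**Step 2: compare with a genuine MDP run.** Fix any Gaussian rule. With probability at least $0.99$ we have $\|\theta\|\le2\sqrt m$, and then $|\mu_t|\le6m$. For such $\theta$, put
$$\vartheta=3\sqrt{2m/(\pi n)}\;\theta,$$
which has norm at most $1/2$.

Consider the following MDP sampling rule. It runs the Gaussian rule privately and plays $a_t$ for $n$ episodes. It then draws each $Y_{t,i}$ from $\mathcal N(\mu_t/\sqrt n,1)$ conditioned on the observed sign, and passes $y_t=\sum_iY_{t,i}/\sqrt n$ to the Gaussian rule.

This process differs from that of Step 1 only in the probability of a plus sign. The two probabilities are
$$\mathbb P\big(\mathcal N(\mu_t/\sqrt n,1)>0\big)\qquad\text{and}\qquad \frac12+\frac{\langle3\sqrt m\,a_t,\theta\rangle}{\sqrt{2\pi n}} .$$
Both lie in $[1/4,3/4]$. We have $|\langle3\sqrt m\,a_t,\theta\rangle-\mu_t|\le6m/K$, so by Taylor expansion they differ by $\mathcal O(m^3n^{-3/2})$. By the chain rule, the Kullback–Leibler divergence between the two processes is
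$$\mathcal O(nT\cdot m^6/n^3)=\mathcal O(m^{12}/K^2),$$
where we used $T\le2m^2$. For large $C_0$, Pinsker's inequality bounds their total variation distance by $0.01$.

**Step 3: apply Lemma 6.** Fix an episode $k$ produced by a step $t^*$ in the first half of its window. Its envelopes need no Gaussian data beyond that window. Indeed, if $N\ge2$, half a window contains $nT/(2N)\ge K/(4N)\ge L$ episodes. If $N=1$, only fair coins follow the window.

Run the procedure on the simulated episodes. Let $I$ be the interval
$$\sqrt{2\pi n}\,\Big(\big[\underline u_{k,1}(+,0),\,u_{k,1}(+,0)\big]-\tfrac12\Big),$$
enlarged by $6m/K$ on each side. By validity and Step 2, $I$ contains $\mu_{t^*}$ with probability at least $0.75-0.02$ under every Gaussian rule. Lemma 6 gives $\mathbb P_0(|I|\ge c/2)\ge1/3$.

Now apply Step 2 to the base rule. With probability at least $0.3$, we have $\|\theta\|\le2\sqrt m$ and the gap in episode $k$ of the genuine run is at least $c/(4\sqrt{2\pi n})$. There are $nT/2$ such episodes. Averaged over $\theta$ and the base design, the expected gap is therefore
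$$\Omega(T\sqrt n)=\Omega(\sqrt{KT})=\Omega(d^{3/4}R^{1/4}\sqrt K).$$
The base design is independent of $\theta$ and of the transition noise. Hence some fixed $\theta$ and some fixed action sequence attain this bound. □

### A.8 PROOF OF THEOREM 3

(i) Use one batch, with $\Phi_k=x_k^\top$, $S=1$, $\eta=\sqrt d$ and $\tau=1/\eta$. The bound (6) becomes $e^{a^2/2}$. Lemmas 1, 2 and 4(i) hold unchanged, and Lemma 3 holds with $2\iota$ in place of $\iota$ in (3).

If $\chi_k=1$, report $\langle x_k,\tilde\theta_k\rangle\pm w_k(x_k)$. Otherwise report $y_k\pm\sqrt{2\iota}$. Since $\chi_k$ is determined before $\xi_k$, the total failure probability is at most $(2K+1)e^{-\iota}\le\delta$. By (7) and Lemma 4(i), the squared half-widths sum to at most
$$4\eta\iota\Gamma+2\beta^2d/\eta+2\iota\eta\Gamma=\widetilde{\mathcal O}(d^{3/2}).$$

(ii) Take $m=\lfloor d/2\rfloor$ and $N=1$, so that $T\le d^{3/2}\le K$. Pad the run with zero covariates. Divide the covariates by $3\sqrt m$ and multiply $\theta$ by $3\sqrt m$. The new parameter has norm at most $6m\le B$ with probability at least $0.99$, so each of $I_1,\dots,I_T$ satisfies the hypothesis of Lemma 6.

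Thus, for each $t\le T$, with $\mathbb P_0$-probability at least $0.3$ the parameter is admissible and $|I_t|\ge c/2$. Sum over the $T\ge m^{3/2}$ steps, and then fix a parameter and a design that attain the average. □
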